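# A Decidability Dichotomy for the Epistemic $\mu$-calculus over Networks of Programmable Agents with Synchronous Perfect Recall

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which agents may share a fixpoint in the epistemic $\mu$-calculus with synchronous perfect recall. Our systems are finite and are assembled from a given language of constraints, together with equalities and constants. Each agent may run an arbitrary finite-state program on the variables it sees. The answer is a condition on pairs of agents, namely the existence of a four-place operation preserving the constraints. If all pairs that share a fixpoint satisfy it, model checking is decidable. If one pair fails it, model checking on a single system is as hard as the unrestricted problem. Nested observations, broadcast, and linear links between two agents satisfy the condition, while a lossy link does not. The assumption on programs can be dropped for two agents, but not for three. If instead no programs are added and any variable may be shown to any set of agents, the full calculus with at least two agents is in EXPTIME for languages with a Mal'tsev polymorphism and undecidable for all others.

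## 1. INTRODUCTION

The epistemic $\mu$-calculus combines temporal modalities, knowledge modalities and fixpoints [7, 10, 20]. A fixpoint that passes through the knowledge of several agents can express common knowledge and its temporal variants, on which the analysis of coordination rests. Under synchronous perfect recall, such fixpoints make model checking undecidable [17, 20]. Two agents with correlated observations already suffice to simulate a machine [5].

Bozianu, Dima and Enea [7] recover decidability by a condition on pairs. Whenever two agents are *mixed* by a fixpoint, one of them must observe everything that the other observes. Similar hierarchies underlie decidability results for strategic logics and for synthesis [4, 15]. Other positive results forbid alternation between agents [6], or require all communication to be public [2, 16, 18]. For distributed synthesis there is an exact criterion, the absence of information forks [11]. We know of no exact criterion for the epistemic $\mu$-calculus that accounts for the means by which agents interact.

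This paper gives one. We describe the available channels and shared components by a *constraint language* $\Gamma$, in which the sort of a variable determines who sees it. The initial states and the transitions of a system are given by conjunctions of constraints from $\Gamma$, equalities and constants. The language is *programmable* if each agent has private bits and may impose any relation on the variables it sees. We call two agents *compatible* if $\Gamma$ is preserved by a certain four-place partial operation. For a programmable language with finitely many non-local relations, this is a finite test. The results are as follows.

- For programmable languages, with any number of agents, model checking is decidable for formulas that mix only compatible agents.
- For every language and every incompatible pair, there is one system on which formulas about these two agents are as hard as the whole unrestricted problem.
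- Hence compatibility is the exact criterion for programmable languages. It is also exact for all languages with two agents.

The first result contains the decidability theorem of [7]. It also covers systems with neither a hierarchy nor public communication. For instance, the entire calculus is decidable for two arbitrary programs connected by a network of XOR gates, delays and hidden nondeterministic bits. The second result shows that common knowledge is not the only obstacle: it applies to a language in which common knowledge always equals $K_aK_b$. We also classify the languages in which visibility is unrestricted and no programs are added. There the criterion is a Mal'tsev polymorphism.

For decidability, we split any group of compatible agents into two teams whose views are independent, up to a bounded amount of information. Induction on the teams gives a finite bisimulation quotient. For undecidability, we extract one of two gadgets from an incompatible pair. The use of operations that preserve constraints, and the formula that witnesses their absence, come from constraint satisfaction [12]. So does the link between Mal'tsev operations and rectangular relations [8, 9]. One of our gadgets is known as a cross in universal algebra [13], and resembles the embedded OR of secure computation [14]. Updating epistemic structures step by step is standard [1, 3].

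Section 2 fixes notation. Section 3 defines the systems and the criterion, and states the main theorem. Sections 4 and 5 prove its two halves. Section 6 treats languages that are not programmable, and Section 7 concludes.

## 2. PRELIMINARIES

A *structure* is a set of labelled worlds with finitely many binary relations. Closed formulas of the modal $\mu$-calculus are invariant under bisimulation. They can be evaluated on a finite structure of size $N$ in time $N^{O(|\phi|)}$. Least solutions of finite systems of positive equations are expressible in the calculus.

The *type* of a world is its bisimulation class. It determines, and is determined by, the label of the world together with the set of types of its neighbours under each relation.

**Rectangular relations:** A relation $R\subseteq X\times Y$ is *rectangular* if $(x,y),(x',y),(x,y')\in R$ implies $(x',y')\in R$. Equivalently, $R$ is a union of nonempty *blocks* $X_i\times Y_i$, where the $X_i$ are pairwise disjoint and so are the $Y_i$.

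**Interpretations:** Let $f$ be a partial map from the worlds of a structure $\mathcal B$ to those of a structure $\mathcal A$. A set $Y'$ of worlds of $\mathcal B$ *represents* a set $Y$ of worlds of $\mathcal A$ if $Y'\cap\operatorname{dom}f=f^{-1}(Y)$.

PROPOSITION 1. *Suppose that each atom $p$ of $\mathcal A$ is represented by a closed formula $p^*$. Suppose also that each existential modality $\Diamond$ of $\mathcal A$ has a formula $\Diamond^*(Z)$, positive in $Z$, such that $\Diamond^*(Y')$ represents $\Diamond Y$ whenever $Y'$ represents $Y$. Then every closed formula $\phi$ is represented by the formula $\phi^*$ obtained by these substitutions.*

PROOF. Representation is preserved by complements and arbitrary unions. Use induction on formulas, giving free variables values that represent each other. For a least fixpoint, use a second induction on its ordinal approximants. □

## 3. THE $\mu$-CALCULUS OF KNOWLEDGE OVER A CONSTRAINT LANGUAGE

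Fix a finite set $Ag$ of agents.

*Definition 1.* A **constraint language** $\Gamma$ consists of finitely many *sorts* and a set of relations whose arguments have specified sorts. Each sort has a finite nonempty domain and an *audience*, which is a subset of $Ag$. The agents in the audience *see* the sort and all variables of that sort.

A relation is **local** if some agent sees all its arguments. The language is **programmable** if it contains all local relations and has, for each agent $c$, a Boolean sort with audience $\{c\}$. We write $\Gamma^+$ for the language obtained from $\Gamma$ by adding such sorts and all local relations.

A *$\Gamma$-formula* is a finite conjunction of constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$, equalities $x=y$ between variables of the same sort, and equalities $x=d$ with a constant $d$. In an input to an algorithm, relations are written as tables. For two assignments, $r\sim_c r'$ means that they agree on all variables that $c$ sees.

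**Syntax:** Formulas of the epistemic $\mu$-calculus are given by

$$\phi::=(x=d)\mid Z\mid\neg\phi\mid\phi\wedge\phi\mid EX\phi\mid P_c\phi\mid\mu Z.\phi,$$

where $Z$ is positive in the body of $\mu Z.\phi$. We put $K_c=\neg P_c\neg$ and $AX=\neg EX\neg$.

### 3.1 Semantics

A **$\Gamma$-system** $M$ consists of a finite set $V$ of sorted variables and two $\Gamma$-formulas $\iota(V)$ and $\tau(V,V')$. Its set $Q$ of states consists of all assignments to $V$. The formula $\iota$ defines the initial states, and $\tau$ defines the transition relation $\delta$. We allow several initial states, and states without successors. The part of a state $q$ that $c$ sees is $obs_c(q)$.

A *history* is a nonempty finite path from an initial state. The set $H_n$ of histories with $n$ states is the set of solutions of the $\Gamma$-formula

$$\iota(V_1)\wedge\tau(V_1,V_2)\wedge\dots\wedge\tau(V_{n-1},V_n).\tag{1}$$

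On $H_n$, the relation $\sim_c$ is synchronous perfect-recall indistinguishability.

The *unfolding* of $M$ has all histories as worlds, each labelled by its last state. The modality $EX$ refers to extension by one state, and $P_c$ refers to $\sim_c$. We write $M\models\phi$ if $\phi$ holds throughout $H_1$.

*Definition 2.* The *top part* of a closed formula is obtained by replacing its maximal proper closed subformulas with atoms. Two distinct agents are **mixed** in $\phi$ if both occur in the top part of one closed subformula of $\phi$. For a set $\mathcal P$ of pairs of distinct agents, $MC(\Gamma,\mathcal P)$ is the problem of deciding $M\models\phi$, given a $\Gamma$-system $M$ and a closed formula $\phi$ that mixes only pairs in $\mathcal P$.

This is the notion of mixing from [7]. The *unrestricted problem* is model checking for all finite multi-agent systems and all closed formulas.

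### 3.2 Compatible agents

*Definition 3.* Let $a,b$ be distinct agents. A quadruple $(x_1,x_2,x_3,x_4)$ of values of one sort is *admissible* if

- $x_1=x_3$ and $x_2=x_4$, in case $a$ sees the sort, and
- $x_1=x_2$, in case $b$ sees the sort.

An **exchange operation** for $(a,b)$ assigns to each admissible quadruple of each sort a value $t(x_1,x_2,x_3,x_4)$ of that sort, subject to three conditions.

- **(X1)** The value is $x_4$ if $a$ sees the sort, and $x_3$ if $b$ sees it.
- **(X2)** $t(x,x,y,y)=y$ whenever this quadruple is admissible.
- **(X3)** If $R\in\Gamma$ and $r_1,\dots,r_4\in R$ form an admissible quadruple in each coordinate, then $t(r_1,\dots,r_4)\in R$, where $t$ acts coordinatewise.

The agents are **compatible** if there is an exchange operation for $(a,b)$ or for $(b,a)$.

On a sort seen by both agents, admissible quadruples are constant, so (X1) is consistent. An exchange operation preserves equalities, and by (X2) it preserves constants. Hence (X3) extends to the solutions of every $\Gamma$-formula.

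PROPOSITION 2. *Let $\Gamma$ be programmable, and let $t$ satisfy (X1) and (X2). Then $t$ preserves all local relations if and only if there is a partition $Ag=A\cup B$, with $a\in A$ and $b\in B$, such that $t$ returns $x_4$ on all sorts seen by an agent of $A$, and $x_3$ on all sorts seen by an agent of $B$.*

PROOF. Given such a partition, $t$ applied to four tuples of a local relation returns one of them.

Conversely, let $c\notin\{a,b\}$. Write all admissible quadruples of all sorts seen by $c$ as the columns of a matrix. Its four rows form a local relation, so $t$ returns one of the rows. The private Boolean sort of $c$ contributes the column $(0,0,1,1)$, on which $t$ returns $1$. So the row returned is the third or the fourth. The agents $a$ and $b$ are covered by (X1). □

Compatibility can therefore be tested by finite search if $\Gamma$ is finite, or if it is programmable with finitely many non-local relations. Our main result is the following.

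THEOREM 3. *Suppose that $\Gamma$ is programmable, or that there are exactly two agents.*

1. *$MC(\Gamma,\mathcal P)$ is decidable if and only if every pair in $\mathcal P$ is compatible.*
2. *The unfolding of every $\Gamma$-system is bisimilar to a finite structure if and only if all pairs are compatible.*

### 3.3 Comparison with other conditions

EXAMPLE 4 (nested observations). Suppose that $a$ sees every sort of $\Gamma$ that $b$ sees. Then $a$ and $b$ are compatible in $\Gamma^+$, whatever the relations of $\Gamma$ are. Let $t$ return $x_3$ on the new private sort of $b$, and $x_4$ on all other sorts.

A system in the sense of [7] can be written with one unseen variable for its state and one variable for each atom, seen by the agents who observe that atom. Our algorithm is uniform in $\Gamma$, so it yields Theorem 4 of [7].

EXAMPLE 5 (shared variables). Let $\Gamma$ have no relations, and let every sort have at least two values. In $\Gamma^+$, the agents communicate through shared variables. All pairs are compatible exactly when any two audiences are nested or disjoint.

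Indeed, under this condition let $B$ be the largest audience containing $b$ but not $a$. Return $x_3$ on sorts whose audience is contained in $B$, and $x_4$ elsewhere. Any other sort seen from $B$ is seen by both $a$ and $b$, so Proposition 2 applies. Conversely, suppose that audiences $S,T$ intersect, with $a\in S\setminus T$ and $b\in T\setminus S$. By (X1), an agent of $S\cap T$ can lie on neither side of the partition.

Broadcast is the case in which every audience is a singleton or $Ag$.

EXAMPLE 6 (linear networks). Let $Ag=\{a,b\}$, let every domain be the same finite field, and let $\Gamma$ consist of affine relations. Then $t=x_3-x_1+x_2$ is an exchange operation, and it extends to $\Gamma^+$ by (X1). The programs of the two agents need not be linear.

EXAMPLE 7 (one channel). Let $\Gamma$ have a single relation $R(x,y)$, with $x$ seen only by $a$ and $y$ only by $b$. Condition (X3) says exactly that $R$ is rectangular. It fails for the Boolean relation $y\le x$, which describes a signal that may be lost.

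REMARK 8. The decidability results allow an arbitrary set of initial states. Start from all states, and give each variable a frozen copy of its initial value, of the same sort. Under perfect recall this reveals nothing new. A propositional formula $init$ about the copies describes the intended initial states. Replace each $P_c\psi$ by $P_c(init\wedge\psi)$, and prefix the whole formula with $init\to$. No new pair is mixed.

## 4. DECIDABILITY FOR COMPATIBLE AGENTS

THEOREM 9. *If $\Gamma$ is programmable and every pair in $\mathcal P$ is compatible, then $MC(\Gamma,\mathcal P)$ is decidable, by an algorithm that does not depend on $\Gamma$.*

The main step does not involve time. Given a $\Gamma$-formula $\Phi$, a tuple $o$ of its variables and a set $G\subseteq Ag$, let $\mathcal S(\Phi,o,G)$ be the following structure. Its worlds are the solutions of $\Phi$, the label of $r$ is $r(o)$, and its relations are the $\sim_c$ with $c\in G$.

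PROPOSITION 10. *Let $\Gamma$ be programmable and let the agents of $G$ be pairwise compatible. For each $m$, only finitely many types occur in all the structures $\mathcal S(\Phi,o,G)$ with $|o|\le m$.*

PROOF. We use induction on $|G|$, for all $m$ at once. Let $\Lambda$ be the finite set of possible labels of length at most $m$. If $G=\emptyset$, a type is a label. If $G=\{c\}$, a type is determined by a label and the set of labels in a $\sim_c$-class. So let $|G|\ge2$, and fix $\Phi$ and $o$.

*Step 1: exchanging views.* Take two agents $a,b\in G$, named so that there is an exchange operation $t$ for $(a,b)$. Restrict the partition of Proposition 2 to $G$, and write it $G=A\cup B$. The *$A$-view* of a solution is its restriction to the variables seen by some agent of $A$. The $B$-view is defined likewise. Applying $t$ gives the following property.

> **(E)** If $r_1\sim_b r_2$, $r_1\sim_a r_3$ and $r_2\sim_a r_4$, then some solution $r_5$ has the $A$-view of $r_4$ and the $B$-view of $r_3$. If also $r_1,r_2$ have equal labels and $r_3,r_4$ have equal labels, then $r_5$ can be taken with the label of $r_3$.

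Taking $r_4=r_2$ gives a special case.

> **(E′)** If $r\sim_a r_1\sim_b r'$, then some solution has the $A$-view of $r'$ and the $B$-view of $r$.

In particular $\sim_a$ and $\sim_b$ commute. Their composition $\theta_{ab}$ is therefore the equivalence relation they generate. This holds for every pair in $G$.

*Step 2: choosing the pair.* By (E′), we have $\theta_{ab}\subseteq\theta_{cb}$ for $c\in A$, and $\theta_{ab}\subseteq\theta_{ac}$ for $c\in B$. Choose $a,b$ so that $\theta_{ab}$ is maximal under inclusion. All these inclusions are then equalities, so $\theta_{ab}$ contains $\sim_c$ for every $c\in G$. The connected components of the structure are thus the classes of $\theta_{ab}$.

Fix a component $C$. Let $P$ and $P'$ be the sets of its $A$-views and of its $B$-views. Any solution with a view in $P$ or $P'$ belongs to $C$. For $p\in P$ and $p'\in P'$, let $L(p,p')$ be the set of labels of the solutions with these two views. By (E′), this set is never empty.

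*Step 3: bounding the number of blocks.* For $s\in\Lambda$, put

$$L_s=\{(p,p')\in P\times P'\mid s\in L(p,p')\}.$$

Property (E), applied with $r_4=r_2$ to solutions labelled $s$, shows that $L_s$ is rectangular. We claim that it has at most $|\Lambda|$ blocks.

Fix $p'_0\in P'$. Suppose that $(p,p')$ and $(\hat p,\hat p')$ belong to $L_s$, and that $L(p,p'_0)$ and $L(\hat p,p'_0)$ share a label $s_0$. Apply (E) to solutions whose views and labels are

$$(p,p'_0,s_0),\qquad(\hat p,p'_0,s_0),\qquad(p,p',s),\qquad(\hat p,\hat p',s).$$

We obtain $(\hat p,p')\in L_s$, so $p$ and $\hat p$ belong to the same block. Views $p$ from different blocks therefore have disjoint nonempty sets $L(p,p'_0)$. This proves the claim.

List the blocks of all the $L_s$ as $P_j\times P'_j$, with labels $s_j$, for $1\le j\le k$, where $k\le|\Lambda|^2$. The triples ($A$-view, $B$-view, label) realized in $C$ form the set

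$$\bigcup_{j\le k}P_j\times P'_j\times\{s_j\}.\tag{2}$$

*Step 4: separating the teams.* Choose $(p_j,p'_j)\in P_j\times P'_j$ for each $j$. Let $\Phi_A$ be the conjunction of $k$ copies of $\Phi$ that share exactly the variables seen from $A$, with the $B$-view of copy $j$ fixed to $p'_j$ by constants. Let $o_A$ be the concatenation of the $k$ copies of $o$, and put $\mathcal S_A=\mathcal S(\Phi_A,o_A,A)$. Say that a world of $\mathcal S_A$ *fits* $j$ if its $j$-th copy has label $s_j$. This depends only on the label of that world.

The $A$-views of the worlds that fit $j$ are exactly the elements of $P_j$. Indeed, such a view $p$ satisfies $s_j\in L(p,p'_j)$, which means $p\in P_j$. Conversely, given $p\in P_j$, copy $j$ can be solved with label $s_j$. Every other copy $i$ can be solved because $L(p,p'_i)\ne\emptyset$.

Define $\mathcal S_B$ symmetrically, using the views $p_j$. Both $A$ and $B$ are smaller than $G$, and the new labels have length at most $m|\Lambda|^2$. By induction, the types occurring in $\mathcal S_A$ and $\mathcal S_B$ belong to a finite set that does not depend on $\Phi$ or $C$.

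*Step 5: recombining the teams.* Let $\mathcal T$ have as worlds the triples $(j,w,w')$ such that $w\in\mathcal S_A$ and $w'\in\mathcal S_B$ both fit $j$. Such a triple has label $s_j$. For $c\in A$, two triples are $\sim_c$-related when their second entries are. For $c\in B$, use the third entries.

The views and labels realized in $\mathcal T$ again form the set (2). In both $C$ and $\mathcal T$, the relations depend only on views. So having the same views and label is a bisimulation, and every world of $C$ has the type of a world of $\mathcal T$.

Finally, the type of $(j,w,w')$ is determined by the following data:

- the partition $A,B$ and the list $s_1,\dots,s_k$;
- the sets of types occurring in $\mathcal S_A$ and in $\mathcal S_B$;
- the index $j$ and the types of $w$ and $w'$.

To see this, consider two triples, possibly in different structures, with the same data. Suppose that an agent of $A$ moves from the first to $(j_1,w_1,w'_1)$. Match $w_1$ using bisimilarity of the second entries. Match $w'_1$ by any world of the same type, which is allowed because this move does not constrain the third entry. Both matches fit $j_1$, so they form a triple with the required data. Moves by agents of $B$ are symmetric. Hence equality of data is a bisimulation, and the data take only finitely many values. □

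We now restore time. For a history $h\in H_n$, let $tp(h)$ be its type in the structure $H_n$, labelled by last states and equipped with the $\sim_c$ for $c\in G$.

PROPOSITION 11. *Under the hypotheses of Proposition 10, one can compute from a $\Gamma$-system $M$ a finite structure onto which $tp$ is a bisimulation, for the temporal relation and for the $\sim_c$ with $c\in G$. Moreover, $tp(hq)$ is a computable function $upd(tp(h),q)$.*

PROOF. By (1) and Proposition 10, $tp$ takes finitely many values.

For a structure $W$ labelled by states, let $W\otimes M$ have as worlds the pairs $(w,q)$ such that $q$ is a successor of the label of $w$. Label such a pair by $q$, and put

$$(w,q)\sim_c(w',q')\quad\text{iff}\quad w\sim_c w'\text{ and }obs_c(q)=obs_c(q').$$

Then $H_{n+1}=H_n\otimes M$. A bisimulation between $W$ and $W'$ lifts to one between $W\otimes M$ and $W'\otimes M$, by requiring equal second entries. This defines $upd$. It is computable when types are represented by finite pointed structures.

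Start with the types of $H_1$ and close under $upd$, testing bisimilarity at each step. This produces exactly the values of $tp$, so it terminates. Give a type $T$ a temporal edge to $upd(T,q)$ for each successor $q$ of its label. Give it a $c$-edge to the type of each of its $\sim_c$-neighbours. By construction, $tp$ is a bisimulation onto this structure. □

PROOF OF THEOREM 9. An *expansion* of $M$ adds private Boolean variables to the agents. The initial value of the new variables of $c$ is a function of the initial observation of $c$. Their next value is a function of their current value and the next observation of $c$. These constraints are local, so an expansion is again a $\Gamma$-system. Its histories correspond bijectively to those of $M$, and the correspondence preserves extension and all the $\sim_c$.

We prove the following by induction on $\phi$, for all systems at once: by successive expansions, one can compute a system and a set $F$ of its states such that $\phi$ holds exactly at the histories ending in $F$. The theorem follows by inspecting the initial states.

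First apply the induction hypothesis in turn to the maximal proper closed subformulas of $\phi$. In the resulting system, each of them depends only on the last state. Let $G$ be the set of agents in the top part of $\phi$. They are pairwise compatible. Proposition 11 therefore lets us evaluate the top part on a finite structure, and find the values of $tp$ at which $\phi$ holds.

It remains to make $tp$ depend only on the last state. For $c\in G$, put $\kappa_c(h)=\{tp(g)\mid g\sim_c h\}$. On $H_1$, this set depends only on the observation of $c$. Furthermore, $\kappa_c(hq)$ consists of the types $upd(T,q')$ such that $T\in\kappa_c(h)$, the state $q'$ is a successor of the label of $T$, and $obs_c(q')=obs_c(q)$. So one more expansion can store $\kappa_c$ in private variables of $c$. The type $tp(h)$ is determined by the last state of $h$ and the sets $\kappa_c(h)$. This gives the required set $F$. □

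## 5. UNDECIDABILITY FOR INCOMPATIBLE AGENTS

In this section $\Gamma$ need not be programmable.

THEOREM 12. *If $\Gamma$ has no exchange operation for $(a,b)$, then there is a $\Gamma$-system $M$ such that the unrestricted problem many-one reduces to*

$$\{\phi\mid\phi\text{ mentions only the agents }a,b,\text{ and }M\models\phi\}.$$

*In particular, this set is undecidable.*

Call a sort *left* if $a$ sees it and $b$ does not, *right* in the opposite case, *common* if both see it, and *hidden* if neither does. A *register* is a tuple of variables of one of these kinds. A relation is *definable* if it is obtained from a $\Gamma$-formula by fixing some variables to constants and existentially quantifying some hidden variables. Definable relations are closed under these two operations and under conjunction.

We may use definable relations in $\iota$ and $\tau$. To do so, give each use its own auxiliary variables, placed in the initial state for $\iota$ and in the target state for $\tau$. Fix them to constants whenever they are not in use. The auxiliary variables seen by $a$ or $b$ then have values that depend only on time. So forgetting all auxiliary variables is a bisimulation for extension, $\sim_a$ and $\sim_b$.

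*Definition 4.* Let $X$ and $Y$ be definable sets of values of a left register and of a right register.

A **cross** on $X,Y$ is a definable relation $R$ such that

$$R\cap(X\times Y)=(X_0\times Y)\cup(X\times Y_0)$$

for some nonempty proper subsets $X_0\subset X$ and $Y_0\subset Y$.

A **switch** on $X,Y$ is a definable relation $R(x,y,s)$, with $s$ a hidden register, together with two values $\mathsf{off}$ and $\mathsf{on}$ of $s$. On $X\times Y$, the relation $R(\cdot,\cdot,\mathsf{off})$ must be full, and $R(\cdot,\cdot,\mathsf{on})$ must be rectangular with at least two blocks.

PROPOSITION 13. *If there is no exchange operation for $(a,b)$, then there is a cross or a switch.*

PROOF. *Case 1: some definable relation $R$ between a left and a right register is not rectangular.* Choose $(x_0,y_0),(x_1,y_0),(x_0,y_1)\in R$ with $(x_1,y_1)\notin R$. Put $Y=\{y\mid R(x_0,y)\}$. Let $X$ be minimal among the definable sets satisfying

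$$x_0\in X,\qquad X\times\{y_0\}\subseteq R,\qquad X\times Y\not\subseteq R.$$

One such set is $\{x\mid R(x,y_0)\}$. Let $X_0$ consist of the elements of $X$ related to all of $Y$, and $Y_0$ of the elements of $Y$ related to all of $X$. Both are nonempty proper subsets.

If $y\in Y\setminus Y_0$, then $\{x\in X\mid R(x,y)\}$ is a definable proper subset of $X$ containing $x_0$. By minimality, it is contained in $X_0$. Hence $R$ is a cross.

*Case 2: all such relations are rectangular.* Take one variable for each admissible quadruple of each sort. An assignment to these variables is a candidate for $t$. There are finitely many candidates satisfying (X1) and (X2). Each violates (X3) on some four tuples of some relation. For each of these violations, impose that relation on the variables named by the columns of the four tuples.

The resulting $\Gamma$-formula has the four coordinate projections as solutions, and has no solution satisfying (X1) and (X2). Fix each common variable to its constant value. Let $x$ list the left variables, $y$ the right variables, and $s$ the hidden variables named by quadruples of the form $(d,d,e,e)$. Quantify the other hidden variables.

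This defines a relation $R(x,y,s)$. By admissibility, the four projections give tuples of the form

$$(x_0,y_*,s_0),\quad(x_1,y_*,s_0),\quad(x_0,y_0,s_1),\quad(x_1,y_1,s_1)\ \in R.$$

On the other hand $(x_1,y_0,s_1)\notin R$, since a witness would satisfy (X1) and (X2).

Consider the definable relation $\exists s\bigwedge_{i=1}^4R(x^i,y^i,s)$. It relates both $(x_0,x_0,x_1,x_1)$ and $(x_0,x_1,x_0,x_1)$ to $(y_*,y_*,y_*,y_*)$. It also relates the second of these tuples to $(y_0,y_1,y_0,y_1)$. By rectangularity, it relates the first one to $(y_0,y_1,y_0,y_1)$ too. Let $\mathsf{off}$ be a witnessing value of $s$. Then $R(x_i,y_j,\mathsf{off})$ holds for all $i,j\in\{0,1\}$.

Put $X=\{x\mid R(x,y_0,\mathsf{off})\}$, $Y=\{y\mid R(x_0,y,\mathsf{off})\}$ and $\mathsf{on}=s_1$. By rectangularity, $R(\cdot,\cdot,\mathsf{off})$ is full on $X\times Y$. The pairs $(x_0,y_0)$ and $(x_1,y_1)$ lie in different blocks of $R(\cdot,\cdot,\mathsf{on})$. This is a switch. □

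Let $\mathbb G$ be the structure on $\mathbb N^2$ with three relations. The relation $up$ adds one to both coordinates. For $j=1,2$, the relation $dn_j$ subtracts one from coordinate $j$, provided that it is positive.

PROPOSITION 14. *Truth of closed $\mu$-calculus formulas at $(0,0)$ in $\mathbb G$ is undecidable, and the unrestricted problem many-one reduces to it.*

PROOF. Counter $j$ is zero when $\neg\langle dn_j\rangle\top$ holds. It is incremented by $up$ followed by $dn_{3-j}$. So, for any nondeterministic two-counter program, "some execution halts in $Z$" is the least solution of a system with one equation for each instruction. This gives undecidability [19].

By Minsky's encoding [19], one can effectively turn a computably enumerable relation $\rho$ on $\mathbb N$ into a program that, started at $(2^i,0)$, can halt exactly at the points $(2^j,0)$ with $(i,j)\in\rho$. Given an instance of the unrestricted problem, number its histories and let $(2^i,0)$ stand for history number $i$. Translate each modality by the program for its relation, and each atom by a program that halts exactly where the atom holds. Proposition 1 applies. Finally, prefix the translated formula with the universal modality of a program leading from $(0,0)$ to the codes of the initial histories. □

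PROPOSITION 15. *If there is a switch, then there are a $\Gamma$-system $M$ and a computable translation $\phi\mapsto\phi^*$, mentioning only $a$ and $b$, such that $\phi$ holds at $(0,0)$ in $\mathbb G$ if and only if $M\models\phi^*$.*

PROOF. Number the blocks of $R(\cdot,\cdot,\mathsf{on})$ on $X\times Y$ as $0,1,\dots$. The *colour* of an element of $X$ or $Y$ is the number of its block, if it has one. Thus $R(x,y,\mathsf{on})$ says that $x$ and $y$ are coloured and have the same colour.

For $j=1,2$, the system has a left register $x_j$ ranging over $X$, a right register $y_j$ ranging over $Y$, and hidden registers $e_j,d_j$ that never change. Initially, $x_j$ is a fixed element of colour $1$. We impose

$$R(x_j,y_j,e_j)\text{ in every state},\qquad R(x'_j,y_j,d_j)\text{ on every transition}.$$

A hidden register whose value is $\mathsf{off}$ imposes no restriction.

A history *codes* $(n_1,n_2)$ if, for each $j$, all values of $x_j$ are coloured and their sequence of colours ends in $10^{n_j}$. This depends only on the view of $a$. All initial histories code $(0,0)$. Let $blank_j$ be the propositional formula saying that $x_j$ now has colour $0$. Put

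$$\langle up\rangle^*(Z)=P_a\,EX(blank_1\wedge blank_2\wedge Z),$$

$$\langle dn_j\rangle^*(Z)=blank_j\wedge P_a\big(e_1=\mathsf{on}\wedge e_2=\mathsf{on}\wedge P_b(d_j=\mathsf{on}\wedge e_{3-j}=\mathsf{on}\wedge Z)\big).$$

Start from a history coding $(n_1,n_2)$. The first formula appends $0$ to both colour sequences. This is always possible, because the move $P_a$ can set all hidden registers to $\mathsf{off}$.

In the second formula, $blank_j$ tests that $n_j>0$. The move $P_a$ copies the colour sequences of $x_1,x_2$ to $y_1,y_2$. The move $P_b$ copies that of $y_{3-j}$ back to $x_{3-j}$, and copies that of $y_j$ to $x_j$ with a delay of one step. The sequence $w10^{n_j}$ thus becomes $1w10^{n_j-1}$. Both moves are possible: choose elements of the required colours, and set the unmentioned hidden registers to $\mathsf{off}$.

So each formula reaches at least one history when the corresponding move of $\mathbb G$ exists, and reaches only histories coding the result of that move. Proposition 1 applies. □

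A cross imposes its constraint unconditionally. To use it, we let each agent test its own view by asking which registers of the other agent could be active.

PROPOSITION 16. *Suppose that there is a cross, and let $N$ be any finite system with two agents $1,2$. Then there are a $\Gamma$-system $M$ and a computable translation $\phi\mapsto\phi'$, mentioning only $a$ and $b$, such that $N\models\phi$ if and only if $M\models\phi'$.*

PROOF. Left registers range over $X$ and right registers over $Y$. A register is *idle* if its value lies in $X_0$ or $Y_0$, respectively, and *active* otherwise. By imposing the cross, we can put a left and a right register in *conflict*, so that they cannot both be active. In formulas, the name of a register stands for "this register is now active".

Let $N$ have states $Q$ and transitions $\delta$. For each $q\in Q$, take a left register $x_q$ and a right register $y_q$. Write $y_q^-$ for $y_q$ at the preceding time. Define three families of *clauses*, regarded as disjoint:

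$$\mathcal F_0=\{\{y_q,y_r\}\mid q\ne r\}\cup\{\{y^-_q,y_r\}\mid(q,r)\notin\delta\},$$

$$\mathcal F_c=\{\{y_q,y_r\}\mid obs_c(q)\ne obs_c(r)\}\qquad(c=1,2).$$

A clause *holds* at a given time if one of its members is active. Clauses that mention the preceding time are deemed to hold initially.

Add a left register $u_\kappa$ for each clause $\kappa$, and one right register $v$. Add also a left register $g$ and right registers $f_0,f_1,f_2$; these four never change. At every time, the conflicts are the following:

- $x_q$ conflicts with $y_q$ and with $v$;
- $g$ conflicts with $v$;
- for $\kappa\in\mathcal F_j$, the register $u_\kappa$ conflicts with $f_j$ and with the members of $\kappa$.

Initially, $x_q$ is fixed to an idle value if $q$ is not initial in $N$. So is $u_\kappa$ if $\kappa$ mentions the preceding time. This defines $M$.

*Tests.* Put

$$\alpha=\neg g\wedge K_aP_b\,g,\qquad\beta_j=\neg f_j\wedge K_bP_a\,f_j.$$

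The formula $P_b\,g$ holds exactly when $v$ has always been idle, since $g$ never changes and conflicts only with $v$. When $g$ is idle, agent $a$ knows this exactly when some $x_q$ was active at each time. Otherwise $v$ could be made active at a time when all the $x_q$ were idle. Thus $\alpha$ says that $g$ is idle and that some $x_q$ was active at each time.

In the same way, $P_a\,f_j$ says that all the $u_\kappa$ with $\kappa\in\mathcal F_j$ have always been idle. Consequently $\beta_j$ says that $f_j$ is idle and that all clauses of $\mathcal F_j$ have always held.

*Codes.* A history of $M$ *codes* a history $q_1\dots q_n$ of $N$ if it has the same length and, at each time $i$, the only active left register is $x_{q_i}$. We claim that the codes are defined by

$$run=\alpha\wedge P_a\beta_0\wedge P_a\,f_0\wedge P_a\,f_1\wedge P_a\,f_2.$$

Suppose that $run$ holds. Then $g$ and all the $u_\kappa$ are always idle, and at each time some $x_q$ is active. In a witness for $P_a\beta_0$, the corresponding $y_q$ is idle. The clauses of $\mathcal F_0$ force $q$ to be unique and successive states to be related by $\delta$. The first state is initial by construction.

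Conversely, suppose that the history codes $q_1\dots q_n$. A witness for $P_a\beta_0$ is obtained by making $y_q$ active at time $i$ exactly when $q\ne q_i$, with all other right registers idle. The remaining conjuncts follow from the description of the tests.

*Translation.* Translate an atom by the disjunction of the $x_q$ over the states $q$ satisfying it, and put

$$EX^*(Z)=EX(run\wedge Z),\qquad P_c^*(Z)=P_a\big(\beta_c\wedge P_b(run\wedge Z)\big).$$

Let $h$ code $\rho=q_1\dots q_n$. The extensions of $h$ that satisfy $run$ code extensions of $\rho$. Each extension $\rho q$ is obtained by activating $x_q$, keeping the four unchanging registers, and leaving the others idle.

Next suppose that $h\sim_a h'\sim_b h''$, that $h'$ satisfies $\beta_c$, and that $h''$ codes $r_1\dots r_n$. At time $i$, both $y_{q_i}$ and $y_{r_i}$ are idle in $h'$. The clauses of $\mathcal F_c$ give $obs_c(q_i)=obs_c(r_i)$.

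Conversely, let $r_1\dots r_n\sim_c\rho$. Obtain $h'$ from $h$ by making $y_q$ active at time $i$ exactly when $obs_c(q)\ne obs_c(q_i)$, with all other right registers idle. Then $h'$ satisfies $\beta_c$, and its left registers can be replaced by a code of $r_1\dots r_n$.

So Proposition 1 applies. Every initial history of $N$ has a code, and we take $\phi'=(run\to\phi^*)$. □

PROOF OF THEOREM 12. By Proposition 13 there is a switch or a cross. For a switch, combine Propositions 14 and 15. For a cross, first apply Proposition 15 to the Boolean switch $s=0\vee x=y$. This gives one finite two-agent system $N$ to which the unrestricted problem reduces. Then apply Proposition 16 to $N$. □

PROOF OF THEOREM 3. For programmable $\Gamma$, the "if" directions are Theorem 9 and Proposition 11 with $G=Ag$. With two agents, an exchange operation for $\Gamma$ extends to $\Gamma^+$ by (X1) and Proposition 2. Every $\Gamma$-system is a $\Gamma^+$-system, so the same results apply.

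The "only if" directions follow from Theorem 12. Its formulas mix no pair other than $a,b$, and a system with an undecidable theory cannot have an unfolding bisimilar to a finite structure. □

REMARK 17. Let $\Gamma$ consist of the Boolean switch $s=0\vee x=y$ alone. A solution of (1) remains a solution when every hidden variable that is not forced to $1$ by equalities and constants is set to $0$. The possible pairs of views are therefore defined by equalities and constants, and form a rectangular relation. So $\sim_a$ and $\sim_b$ commute, and common knowledge equals $K_aK_b$ in every $\Gamma$-system. Nevertheless, the epistemic $\mu$-calculus is undecidable on one of these systems.

## 6. LANGUAGES THAT ARE NOT PROGRAMMABLE

With three agents, the hypothesis of Theorem 9 cannot be removed.

EXAMPLE 18. Take Boolean sorts for variables $x,y,w,s$, with audiences $\{a,c\}$, $\{b,c\}$, $\{a,b\}$ and $\emptyset$. The only relation is

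$$s=0\ \vee\ x=y=w.$$

Every pair of agents is compatible. On the unseen sort, let $t=x_3\wedge x_4$. If the result is $1$, then in both the third and the fourth tuple the three visible values equal the value of the variable common to the pair. This proves (X3).

Now build the system of Proposition 15, giving each switch constraint its own variable $w$. Agent $c$ sees $x$ and $y$, but neither $w$ nor $s$. So $P_c(e_1=1\wedge e_2=1)$ says that the sequences $x_j$ and $y_j$ agree for both $j$. Likewise, $P_c(d_j=1\wedge e_{3-j}=1)$ expresses the two copying conditions of the second move. Substitute these formulas for the two tests in $\langle dn_j\rangle^*$. The moves $P_a$ and $P_b$ can then be made with all switches off, and the proof goes through. Hence the full calculus is undecidable.

There is, however, a second natural family for which compatibility is the exact criterion. Let $\Delta$ be a finite set of relations on a finite domain $D$ with $|D|\ge2$. The language $\Gamma(\Delta)$ has one copy of $D$ for each possible audience. It contains the relations of $\Delta$, and equality, under every assignment of sorts to their arguments. Thus any variable may be shown to any set of agents.

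A *Mal'tsev polymorphism* of $\Delta$ is a map $p:D^3\to D$ that preserves its relations and satisfies $p(x,y,y)=p(y,y,x)=x$.

THEOREM 19. *Let $|Ag|\ge2$. Model checking the full epistemic $\mu$-calculus on $\Gamma(\Delta)$-systems is EXPTIME-complete if $\Delta$ has a Mal'tsev polymorphism, and undecidable otherwise.*

PROOF. Suppose that there is an exchange operation for $(a,b)$, and let $t$ be its component on the sort with empty audience. It is total and preserves $\Delta$. Applying (X3) to the equalities with the sorts of audience $\{a\}$ and $\{b\}$ gives

$$t(x,y,x,y)=y,\qquad t(x,x,y,z)=y.$$

Then $p(x,y,z)=t(y,z,x,z)$ is a Mal'tsev polymorphism. So if there is none, Theorem 12 applies.

Now let $p$ be a Mal'tsev polymorphism. By (1), each $H_n$ is closed under $p$. Let $E_c^n\subseteq Q\times Q$ consist of the pairs of last states of $\sim_c$-related histories in $H_n$. The relation $E_c^{n+1}$ is computed from $E_c^n$ by taking pairs of successors with equal $c$-observations.

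Suppose that $h\in H_n$ ends in $q$, and that $g\sim_c g'$ witness $(q,q')\in E_c^n$. Then $p(h,g,g')$ is a history ending in $p(q,q,q')=q'$. On the variables seen by $c$ it equals $p(h,g,g)=h$. It follows that

$$h\longmapsto\big((E_c^n)_{c\in Ag},\ \text{the last state of }h\big)$$

is a bisimulation onto a finite structure. Its $c$-edges keep the first component and follow $E_c^n$ in the second. Its temporal edges update the first component and follow $\delta$ in the second.

Each $E_c^n$ is a subset of $D^{2|V|}$ closed under $p$. By [8], every subset of $D^k$ closed under $p$ is generated by at most $2k|D|^2$ tuples. There are thus $2^{O(k^2)}$ such subsets. The finite structure has size $2^{O(|V|^2)}$, and can be built and checked in exponential time.

Hardness is standard and needs no knowledge operator. Encode a configuration of an alternating polynomial-space machine in a tuple $x$, initialized by constants. Let the only transition constraint be $y'=x$. A propositional formula $step$ says that $x$ is a legal successor of $y$. Acceptance is then expressed by

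$$\mu Z.\ accept\vee\big(existential\wedge EX(step\wedge Z)\big)\vee\big(universal\wedge AX(step\to Z)\big).\qquad\square$$

## 7. CONCLUSIONS AND COMMENTS

For networks of programmable agents, the pairwise form of the restriction in [7] is the right one, and the exchange operation gives the weakest condition that a mixed pair must satisfy. In this setting the method of finite quotients is also complete. If the full calculus is decidable over a language, then every system of that language has a finite quotient.

Three questions remain. Example 18 shows that arbitrary languages with three or more agents need a further condition, and we do not know it. We have not determined the exact complexity of the decidable programmable cases. Finally, our lower bounds choose unchanging registers in the initial state, and we do not know how the classification changes if a single initial state is required.
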